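# Unbalanced Sobolev Descent on the Line Contracts to the Optimal $n$-Particle Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Unbalanced Sobolev Descent (USD) moves and reweighs particles so as to decrease their Maximum Mean Discrepancy (MMD) to a target. We determine what it computes with a finite number $n$ of particles, for the Gaussian kernel on the real line. Let the target be any finite positive measure, let source and target lie in an interval of $L$ bandwidths, and let $n\ge 100L^2$. We show that the non-convex problem of best $n$-particle approximation has a unique solution $q_*$, and that ridgeless USD contracts to it from every initialization with distinct particles:
$$\mathrm{MMD}(q_t,q_*)\le e^{-(1-36L^2/n)t}\,\mathrm{MMD}(q_0,q_*).$$
The rate does not depend on the target, on the weights or on the spacing of the particles. With any positive ridge, USD has the same limit. The reason is geometric: $n$-particle measures form an almost flat subset of the kernel's Hilbert space, in which every chord makes an angle $O(L/\sqrt n)$ with the tangent space at its endpoint. The threshold $n\asymp L^2$ is optimal up to the constant.

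## 1 Introduction

Particle descents such as Sobolev Descent [2] and MMD flow [3] approximate a target $p$ by a cloud of particles $q_t$. Mroueh and Rigotti [1] added a reaction step, which changes the weights, and drove both steps by the critic of the kernel Sobolev-Fisher discrepancy $\mathrm{SF}$ with ridge $\lambda$. Their analysis of the resulting algorithm, USD, rests on the identity
$$\tfrac12\tfrac{d}{dt}\mathrm{MMD}^2(p,q_t)=-\mathrm{MMD}^2(p,q_t)+\lambda\,\mathrm{SF}^2(p,q_t).\tag{1}$$

Equation (1) suggests that for small $\lambda$ the error should decay like $e^{-t}$, however ill-conditioned the problem. With $n$ particles there are three obstacles. The last term of (1) does not vanish as $\lambda\to0$. Particles might collide, die or escape. Finally, the descent has stationary points other than $p$, so the strict descent hypothesis of [1] fails. The most one can ask is that USD reach the best measure with $n$ atoms, and finding that measure is a non-convex problem.

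In this paper we show that on the line USD solves this problem, at almost exactly the rate that (1) suggests. We first prove that a stationary configuration of $n\ge100L^2$ particles is the unique global optimum (Theorem 1). Our main result is that ridgeless USD contracts to this optimum at rate $1\pm36L^2/n$ (Theorem 2). We then treat an arbitrary ridge (Theorem 3) and discrete time (Theorem 4). The target needs no density, no separation and no shape constraint, and nothing is assumed about the trajectory.

## 2 Unbalanced Sobolev Descent with Finitely Many Particles

### 2.1 Advection and Reaction

Let $k(x,y)=e^{-(x-y)^2/2}$ on $\mathbb R$, and let $\mathcal H$ be its Reproducing Kernel Hilbert Space. Other bandwidths follow by scaling. Write $k_x=k(x,\cdot)$, $\partial k_x=\partial_xk(x,\cdot)$ and $\mu(q)=\int k_x\,dq(x)$, so that $\mathrm{MMD}(q,q')=\|\mu(q)-\mu(q')\|$.

The target $p$ is a nonzero finite positive measure with compact support. We denote by $[a,b]$ the convex hull of its support, and by $\#p\le\infty$ the number of its support points. The residual of $q$ is $\Delta_q=\mu(p)-\mu(q)$.

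Let $\mathcal P_n$ be the set of measures $q=\sum_{i=1}^nw_i\delta_{x_i}$ with $x_1<\dots<x_n$ and $w_i>0$. Let $\mathcal P_n(I)$ consist of those with all atoms in $I$. For $\alpha>0$ put
$$A(q)=\sum_iw_i\,(\partial k_{x_i}\otimes\partial k_{x_i}+\alpha\,k_{x_i}\otimes k_{x_i}).$$

**Definition 1 (USD [1]).** For $\lambda>0$ and a source $q_0\in\mathcal P_n$, USD is the system
$$\dot x_i=u_t'(x_i),\qquad \dot w_i=\alpha\,u_t(x_i)\,w_i,\qquad u_t=(A(q_t)+\lambda)^{-1}\Delta_{q_t}.$$

This is the version without conservation of mass, called $\gamma=0$ in [1]. It satisfies $\frac d{dt}\mu(q_t)=A(q_t)u_t$.

### 2.2 Removing the Ridge

For a finite set $S$, let $V_S=\mathrm{span}\{k_x,\partial k_x:x\in S\}$. Let $\Pi_S$ be the orthogonal projection on $V_S$, and $\Pi_S^\perp=1-\Pi_S$. The space $V_S^\perp$ consists of the functions that vanish on $S$ together with their derivative. When $S=\operatorname{supp}q$ we write $V_q$ and $\Pi_q$. Thus $V_q$ is both the range of $A(q)$ and the tangent space to $\mu(\mathcal P_n)$ at $\mu(q)$.

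The component of the critic $u_t$ in $V_{q_t}^\perp$ has no effect on the particles. The vector field of USD therefore extends smoothly to $\lambda=0$, where it becomes the Gauss-Newton flow
$$\tfrac d{dt}\mu(q_t)=\Pi_{q_t}\Delta_{q_t}.\tag{2}$$
We call (2) *ridgeless USD*. It is the same for all $\alpha>0$.

### 2.3 Stationary Measures

A finitely supported positive measure $q$, possibly zero, is *stationary* if $\Pi_q\Delta_q=0$. The next two lemmas are known consequences of total positivity (see Section 7).

**Lemma 1 (Positivity).** Let $S$ be finite, and let $\nu$ be a finite positive measure with compact support not contained in $S$. Then $F=\Pi_S^\perp\mu(\nu)$ satisfies $F>0$ off $S$ and $F''>0$ on $S$.

**Lemma 2 (Stationary Measures).** Let $q\ne p$ be stationary with $m$ atoms. Then $m<\#p$ and the atoms lie in $(a,b)$. Moreover $\Delta_q>0$ off the atoms, and $\Delta_q''>0$ at the atoms.

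## 3 The Geometry of $n$-Particle Measures

Our quantitative results use one assumption.

**(A)** The target is supported in a compact interval $I$ of length $L>0$, and $n\ge100L^2$.

Under (A) we put
$$\rho=\sqrt n/3,\qquad \eta=L/\rho=3L/\sqrt n\le0.3 .$$

### 3.1 Chords Are Almost Tangent

Functions in $\mathcal H$ are entire, and zeros are always counted with multiplicity. The small parameter $\eta$ comes from the following lemma.

**Lemma 3 (Division).**

(a) If $g\in\mathcal H$ has real zeros $y_1,\dots,y_N$, then for all $z\in\mathbb C$,
$$|g(z)|^2e^{-2(\operatorname{Im}z)^2}\le\frac{\|g\|^2}{N!}\prod_j|z-y_j|^2 .$$

(b) Assume (A). If $g\in\mathcal H$ has at least $2n-1$ zeros in $I$ and $x$ is one of them, then $\|g/(\cdot-x)\|\le\|g\|/\rho$.

**Proposition 1 (Global Flatness).** Assume (A). Let $q\in\mathcal P_n(I)$, and let $q'$ be a positive measure with at most $n$ atoms, all in $I$. Then
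$$\|\Pi_q^\perp(\mu(q')-\mu(q))\|\le\eta\,\|\mu(q')-\mu(q)\|.$$

The two measures need not be close, and the bound stays uniform as particles merge or weights vanish.

### 3.2 Stationary Configurations Are Globally Optimal

Even an almost flat set can have several points nearest to a given one. The next result rules this out, using that $p$ is a positive measure on $I$.

**Proposition 2 (Rigidity).** Assume (A), let $q_*\in\mathcal P_n$ be stationary, and put $F=\Delta_{q_*}$. Let $q$ be a signed measure carried by a set $S$ of $n$ real points, and put $f=\mu(q_*)-\mu(q)$. Then
$$|\langle F,f\rangle|\le\eta^2\|f\|^2,\qquad\|\Pi_SF\|\le3\eta^2\|f\|.\tag{3}$$

**Theorem 1 (Global Optimality).** Assume (A). Among signed measures on $\mathbb R$ with at most $n$ atoms, $\mathrm{MMD}(p,\cdot)$ has a unique minimizer $q_*$. It equals $p$ if $\#p\le n$, and belongs to $\mathcal P_n(I)$ otherwise. No other element of $\mathcal P_n$ is stationary. Every signed $q$ with at most $n$ atoms satisfies
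$$\mathrm{MMD}^2(p,q)\ge\mathrm{MMD}^2(p,q_*)+\Big(1-\frac{18L^2}n\Big)\mathrm{MMD}^2(q,q_*).$$

**Remarks.** a) The measure $q_*$ is the optimal $n$-point kernel quadrature rule for $p$. b) If $\varphi$ is the density of $N(0,\frac12)$, the MMD is a constant multiple of $\|\varphi*p-\varphi*q\|_{L^2}$. So $q_*$ also gives the best $L^2$ reduction of the Gaussian location mixture $\varphi*p$ to $n$ components.

## 4 Continuous Time Unbalanced Sobolev Descent

### 4.1 Ridgeless USD Contracts to the Optimum

The vector field of (2) is singular where particles collide or weights vanish. The flow does not reach these singularities in finite time.

**Proposition 3 (No Blow-Up).** For every $n$ and every $q_0\in\mathcal P_n$, ridgeless USD exists in $\mathcal P_n$ for all $t\ge0$. Its particles stay in the convex hull of $\operatorname{supp}p\cup\operatorname{supp}q_0$.

**Theorem 2 (Global Contraction).** Assume (A). For every $q_0\in\mathcal P_n(I)$ and every $t\ge0$, ridgeless USD satisfies
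$$e^{-(1+36L^2/n)t}\,\mathrm{MMD}(q_0,q_*)\le\mathrm{MMD}(q_t,q_*)\le e^{-(1-36L^2/n)t}\,\mathrm{MMD}(q_0,q_*).$$

In particular, a target with at most $n$ atoms is recovered at this rate in MMD, however close or light its atoms are.

### 4.2 USD with an Arbitrary Ridge

**Theorem 3 (Convergence for Every Ridge).** Let $\alpha,\lambda>0$, $n\ge1$ and $q_0\in\mathcal P_n$ be arbitrary.

(a) If $\#p\le n$, then $\mathrm{MMD}(p,q_t)\to0$.

(b) If $\#p>n$, the trajectory stays in a compact subset of $\mathcal P_n$, its limit points are stationary, and
$$\lim_{t\to\infty}\mathrm{MMD}(p,q_t)\le p(\mathbb R)\,(b-a)^{2n}/\sqrt{(2n)!}\,.$$

(c) Under (A), $\mathrm{MMD}(q_t,q_*)\to0$, even if the source lies outside $I$.

**Corollary 1 (Small Ridge).** Assume (A) and $\#p\ge n$. Let $p$ and $q_0\in\mathcal P_n$ be supported in the interior of $I$, and let $0<\kappa<1-36L^2/n$. There is $\lambda_0(p,q_0,\alpha,\kappa)>0$ such that, for $\lambda\le\lambda_0$ and all $t\geq0$,
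$$\mathrm{MMD}(q_t,q_*)\le e^{-\kappa t}\,\mathrm{MMD}(q_0,q_*).$$

**The Critic Gives a Factorial Acceleration.** Replacing $u_t$ by $\Delta_{q_t}$ in Definition 1 gives the plain Wasserstein-Fisher-Rao gradient flow of the MMD. The rate close to $1$ in Theorem 2 should be compared with the following bound.

**Proposition 4.** Let $p\in\mathcal P_n(I)$, with $I$ of length $L$. The linearization of the plain gradient flow at $p$ has a mode with decay rate at most $p(\mathbb R)L^{4n-4}/(2n-1)!$.

## 5 Discrete Time Unbalanced Sobolev Descent

Assume (A) and $\#p>n$. We discretize (2) with unit step, freezing the tangent space:
$$\Pi_{q^\ell}\big(\mu(q^{\ell+1})-\mu(q^\ell)\big)=\Pi_{q^\ell}\Delta_{q^\ell}.\tag{4}$$
Here $q^{\ell+1}\in\mathcal P_n(I)$ is the generalized Gauss rule of $p$ for the space $V_{q^\ell}$. Such rules are computed by continuation in [17].

**Theorem 4 (Discrete Contraction).** For every $q^0\in\mathcal P_n(I)$ the iteration is well defined, and
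$$\mathrm{MMD}(q^{\ell},q_*)\le(8L/\sqrt n)^\ell\,\mathrm{MMD}(q^0,q_*).$$

**Sample Complexity.** The optimum depends stably on the target.

**Corollary 2.** If $p,p'$ satisfy (A) with the same $I$, their optima satisfy $\mathrm{MMD}(q_*,q_*')\le\frac54\mathrm{MMD}(p,p')$. If $p$ is a probability measure and $p'$ is the empirical measure of $N$ independent samples, then $\mathbb E\,\mathrm{MMD}(q_*,q_*')\le\frac54N^{-1/2}$.

## 6 Sharpness

The following obstructions apply to any continuous path in $\mathcal P_n$ along which $\mathrm{MMD}(p,\cdot)$ does not increase. We call such a path a *descent*.

**Proposition 5 (Traps).**

(a) If $n\le L^2/256$, there are a target and a source in an interval of length $L$ such that every descent keeps $\mathrm{MMD}^2\ge17/18$, while some element of $\mathcal P_n$ has $\mathrm{MMD}^2=9/16$.

(b) Let $p=\frac12(\delta_0+\delta_{10})$ and $q_0=\frac14\delta_{-10}+\frac34\delta_0$. Every descent that conserves mass keeps $\mathrm{MMD}^2\ge0.24$.

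**Remarks.** a) By (a), the order $L^2$ in (A) is optimal. b) By (b), Theorem 3(a) needs the descent to be unbalanced, even when source and target have the same mass. c) In dimension $d\ge2$, no continuous flow of $n\ge2$ distinct particles can contract to an $n$-atom measure from every initialization. Indeed, the space of labelled configurations is connected, while the basins of the $n!$ labellings of the limit would partition it into nonempty open sets.

## 7 Relation to Previous Work

Guarantees for Sobolev-type and MMD descents with smooth kernels mostly concern the mean-field limit. They assume strict descent [1, 2], a condition along the trajectory [3, 4], or closeness to the target [5]. The global results for conic particle descent [6, 7] need a well-spread, overparameterized initialization. Belhadji, Sharp and Marzouk [8] apply Wasserstein-Fisher-Rao flows to MMD quantization, and prove a descent property for a fixed-point scheme.

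The closest work is that of Logarajah, Knoblauch and Sharrock [9], who study the same landscape. They show that local minima are exact when $n\ge\#p$, and have small error when $n$ is large. Lemma 2 is essentially their maximum principle, and Lemma 1 is classical Chebyshev-system theory [13]. Their results do not give global optimality when $n<\#p$, convergence from every initialization, or a rate in time.

An analogue of Theorem 3(a) for population EM is proved in [10]. Our proof of Theorem 3 uses the instability of collisions observed in [9], and the growth of mass on superlevel sets from [6].

Uniqueness of optimal kernel quadrature is known for the uniform measure [12]. Karvonen and Särkkä [11, Section 3] discuss the lack of such results for other measures. For the Hardy space, uniqueness for large $n$ under a Szegő condition on the measure is proved in [16]. Theorem 1 has an explicit threshold that is uniform over all targets.

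Proposition 1 is a global form of the tangential cone condition, a standard local hypothesis in inverse problems [14]. The iteration (4) is analogous to the iterative rational Krylov algorithm [18].

## 8 Conclusion

For the Gaussian kernel on the line, USD with $n\ge100L^2$ particles computes the best $n$-particle approximation of any target in an interval of length $L$. Without ridge it does so at a universal rate. We do not treat the explicit Euler scheme or the neural critics of [1]. Higher dimensions would require a weaker form of the statement.

## References

1. Y. Mroueh, M. Rigotti. Unbalanced Sobolev descent. NeurIPS, 2020.
2. Y. Mroueh, T. Sercu, A. Raj. Sobolev descent. AISTATS, 2019.
3. M. Arbel, A. Korba, A. Salim, A. Gretton. Maximum mean discrepancy gradient flow. NeurIPS, 2019.
4. C. Tian, B. Sriperumbudur, A. Gretton, Z. Chen. Sobolev regularized MMD gradient flow. arXiv:2605.11884.
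5. L. Chizat, M. Colombo, R. Colombo, X. Fernández-Real. Quantitative convergence of Wasserstein gradient flows of kernel mean discrepancies. arXiv:2603.01977.
6. L. Chizat, F. Bach. On the global convergence of gradient descent for over-parameterized models using optimal transport. NeurIPS, 2018.
7. L. Chizat. Sparse optimization on measures with over-parameterized gradient descent. Math. Program., 2022.
8. A. Belhadji, D. Sharp, Y. Marzouk. Weighted quantization using MMD: from mean field to mean shift via gradient flows. arXiv:2502.10600.
9. T. J. Logarajah, J. Knoblauch, L. Sharrock. On the optimisation landscape of overparameterised weighted MMD. arXiv:2610.19861.
10. Global convergence of EM for univariate Gaussian mixtures with free weights. arXiv:2612.34252.
11. T. Karvonen, S. Särkkä. Worst-case optimal approximation with increasingly flat Gaussian kernels. arXiv:1906.02096.
12. D. Braess, N. Dyn. On the uniqueness of monosplines and perfect splines of least $L_1$- and $L_2$-norm. J. Analyse Math., 1982.
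13. S. Karlin, W. Studden. *Tchebycheff Systems*. Interscience, 1966.
14. M. Hanke, A. Neubauer, O. Scherzer. A convergence analysis of the Landweber iteration for nonlinear ill-posed problems. Numer. Math., 1995.
15. I. Steinwart, D. Hush, C. Scovel. An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels. IEEE Trans. Inf. Theory, 2006.
16. L. Baratchart, H. Stahl, F. Wielonsky. Asymptotic uniqueness of best rational approximants of given degree to Markov functions in $L^2$ of the circle. Constr. Approx., 2001.
17. J. Ma, V. Rokhlin, S. Wandzura. Generalized Gaussian quadrature rules for systems of arbitrary functions. SIAM J. Numer. Anal., 1996.
18. S. Gugercin, A. Antoulas, C. Beattie. $\mathcal H_2$ model reduction for large-scale linear dynamical systems. SIAM J. Matrix Anal. Appl., 2008.

## Appendix: Proofs

Put $\tilde g(z)=e^{z^2/2}g(z)$ for functions, and $d\tilde\nu=e^{-y^2/2}d\nu$ for measures. We use three standard facts.

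First, by [15], $\mathcal H$ consists of the entire functions, real on $\mathbb R$, for which
$$\|g\|^2=\frac1\pi\int_{\mathbb C}|\tilde g(z)|^2e^{-|z|^2}d^2z=\frac1\pi\int_{\mathbb C}|g(z)|^2e^{-2(\operatorname{Im}z)^2}d^2z\tag{5}$$
is finite. In particular, $\mathcal H$ is stable under division by $y-x$ at a real zero $x$. On $\mathbb R$, each derivative $g^{(j)}$ tends to zero at infinity and is bounded by $C_j\|g\|$.

Second, by Rolle's theorem, the operator $\partial-c=e^{cx}\partial\,e^{-cx}$ lowers the number of real zeros by at most one. Hence a nonzero combination of $N$ exponentials has at most $N-1$ real zeros, and a nonzero element of $V_S$ has at most $2|S|-1$.

Third, $\mu$ is injective, and positive atomic measures satisfy $\sum w_i^2\le\|\mu(q)\|^2$. So weights are bounded whenever the MMD is.

### Proof of Lemma 1

Let $S=\{x_1,\dots,x_m\}$. For some coefficients $a_i,b_i$,
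$$\tilde F(x)=\int e^{xy}d\tilde\nu(y)-\sum_i(a_i+b_ix)e^{x_ix}.$$
Therefore
$$\prod_i(\partial-x_i)^2\tilde F(x)=\int\prod_i(y-x_i)^2e^{xy}d\tilde\nu(y)>0,$$
and $F$ has at most $2m$ real zeros. Since $F\in V_S^\perp$, its zeros are the points of $S$, each exactly double. So $F$ does not change sign. The sign is positive because $\int F\,d\nu=\|F\|^2>0$. ∎

### Proof of Lemma 2

We have $\Delta_q=\Pi_q^\perp\mu(p)\neq0$. So $p$ is not carried by the atoms $x_1<\dots<x_m$, and Lemma 1 gives the sign statements.

The function $\tilde\Delta_q(x)=\int e^{xy}d(\tilde p-\tilde q)(y)$ has $2m$ zeros. If $\#p\le m$, it is a combination of at most $2m$ exponentials, which is impossible. If $x_m\ge b$, then
$$(x_m-\partial)\prod_{i<m}(\partial-x_i)^2\tilde\Delta_q(x)=\int(x_m-y)\prod_{i<m}(y-x_i)^2e^{xy}d\tilde p(y)>0,$$
which allows only $2m-1$ zeros. So $x_m<b$, and by symmetry $x_1>a$. ∎

### Proof of Lemma 3

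(a) Assume $g(z)\ne0$, and let $G(\zeta)=\tilde g(z+\zeta)e^{-\bar z\zeta-|z|^2/2}$. Then
$$\frac1\pi\int|G|^2e^{-|\zeta|^2}d^2\zeta=\|g\|^2,\qquad|G(0)|^2=|g(z)|^2e^{-2(\operatorname{Im}z)^2}.$$
By Jensen's formula, the mean of $\log|G|$ on the circle $|\zeta|=s$ is at least $\log|G(0)|+\sum_j\log(s/|z-y_j|)$. By convexity of the exponential, the mean of $|G|^2$ is at least $|G(0)|^2s^{2N}/\prod_j|z-y_j|^2$. Integrating against $2se^{-s^2}ds$ gives the claim.

(b) Translate so that $I=[-R,R]$, with $R=L/2$. Put $M=2n-1$ and $s=\sqrt{M/e}-R$. The function $h=g/(\cdot-x)$ has at least $M-1$ zeros in $I$. By (a), the disc $|z|\le s$ contributes to the integral (5) for $h$ at most
$$\|h\|^2\int_0^s\frac{2t(t+R)^{2M-2}}{(M-1)!}\,dt\le\|h\|^2\frac{(M/e)^M}{M!}\le\frac{\|h\|^2}{\sqrt{2\pi}}\le\frac7{16}\|h\|^2 .$$
Outside this disc, $|z-x|\ge\sqrt{M/e}-L\ge\sqrt n/2$. Hence $\|g\|\ge\frac34\cdot\frac{\sqrt n}2\|h\|\ge\rho\|h\|$. ∎

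### Proof of Proposition 1

Let $G=\Pi_q^\perp(\mu(q')-\mu(q))=\Pi_q^\perp\mu(q')$. By Lemma 1, $G\ge0$. The atoms of $q$ cut $\mathbb R$ into $n+1$ open intervals, and one of these contains no atom of $q'$. According as it is $(-\infty,x_1)$, $(x_n,\infty)$ or $(x_i,x_{i+1})$, put
$$P(y)=\frac{L\,G(y)}{y-x_1},\qquad P(y)=\frac{L\,G(y)}{x_n-y},\qquad\text{or}\qquad P(y)=\frac{L^2\,G(y)}{(y-x_i)(y-x_{i+1})}.$$

Since $G$ vanishes doubly at the atoms of $q$, $P$ vanishes there. At the atoms of $q'$ we have $P\ge G$. One or two applications of Lemma 3(b) give $\|P\|\le\eta\|G\|$. Thus
$$\|G\|^2=\int G\,dq'\le\int P\,d(q'-q)\le\eta\,\|G\|\,\|\mu(q')-\mu(q)\|.\qquad∎$$

### Proof of Proposition 2

We may assume $F\ne0$ and $I=[-R,R]$, with $R=L/2$. Write $q_*=\sum v_i\delta_{z_i}$. By Lemma 2, $z_i\in I$ and $F\ge0$. For $c\in\mathbb R^n$ let
$$r_c(y)=\sum_i\frac{c_i}{y-z_i},\qquad\tau=\frac1\rho\sum_i|c_i|,\qquad Q(c)=\int Fr_c^2\,dq_*=\frac12\sum_iv_iF''(z_i)c_i^2 .$$
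The functions $Fr_c$ and $Fr_c^2$ are entire, and $Fr_c$ vanishes at the $z_i$. Expanding the sums and applying Lemma 3(b) gives
$$\|Fr_c\|\le\tau\|F\|,\qquad\|Fr_c^2\|\le\tau^2\|F\|.\tag{6}$$

*Step 1: a lower bound on $Q$.* We claim that
$$Q(c)\ge2\tau^2\|F\|^2/\eta^2.\tag{7}$$
Both sides are homogeneous of degree two and depend only on the $|c_i|$. So take $c_i\ge0$ with $\sum c_i=1$.

Then $yr_c=1+\sum c_iz_i/(y-z_i)$. The function $yr_cF$ vanishes at the $z_i$, so
$$\int yr_cF\,dp=\langle F,yr_cF\rangle\ge(1-R/\rho)\|F\|^2 .$$
The positive measure $F\,dp$ lives on $[-R,R]$ and has mass $\|F\|^2$. The Cauchy-Schwarz inequality for this measure gives
$$\int r_c^2F\,dp\ge(1/R-1/\rho)^2\|F\|^2.$$
On the other hand, by (6),
$$\int r_c^2F\,dp=Q(c)+\langle F,Fr_c^2\rangle\le Q(c)+\|F\|^2/\rho^2.$$
Hence $Q(c)\ge4(1-\eta)\|F\|^2/L^2\ge2\|F\|^2/L^2$. Since $\tau/\eta=1/L$ here, this is (7).

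*Step 2: comparison with $q$.* If $\|F\|\le\eta^2\|f\|$, then (3) is immediate. So assume $\|f\|<\|F\|/\eta^2$. Let $S=\{x_1,\dots,x_n\}$. By partial fractions there is $c$ with
$$r:=1-\prod_i\frac{y-x_i}{y-z_i}=r_c .$$

The functions $F(1-r)$ and $Fr(1-r)$ vanish on $S$. Indeed, if $x_i$ is none of the $z_j$, then $r(x_i)=1$. Otherwise $r$ is regular at $x_i$ and $F(x_i)=0$. Therefore
$$Q(c)=\langle Fr(r-1),f\rangle\le(\tau+\tau^2)\|F\|\|f\|\le\tau\|F\|\|f\|+\tau^2\|F\|^2/\eta^2 .$$
Together with (7), this gives $\tau\|F\|\le\eta^2\|f\|$, and hence $\tau<1$.

The function $F(1-r)$ vanishes both on $S$ and at the $z_i$, so it is orthogonal to $f$. Thus
$$|\langle F,f\rangle|=|\langle Fr,f\rangle|\le\tau\|F\|\|f\|\le\eta^2\|f\|^2.$$
Finally, $F(1-r)^2$ is divisible by $\prod(y-x_i)^2$, so it lies in $V_S^\perp$. Hence
$$\|\Pi_SF\|\le\|F(2r-r^2)\|\le3\tau\|F\|\le3\eta^2\|f\|.\qquad∎$$

### Proof of Theorem 1

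If $\#p\le n$, take $q_*=p$ and use Lemma 2. In this case $F=0$, so (3) holds trivially.

Let $\#p>n$, and minimize the MMD over positive measures with at most $n$ atoms. A minimizing sequence has bounded weights, and $k_x\rightharpoonup0$ as $|x|\to\infty$. By weak lower semicontinuity of the norm, a minimizer $q_*$ exists.

The first-order conditions say that $q_*$ is stationary. It has $n$ atoms, since otherwise a small new atom placed where $\Delta_{q_*}>0$ would lower the MMD. By Lemma 2, $q_*\in\mathcal P_n(I)$.

For signed $q$, padded with zero weights if necessary, (3) gives
$$\|\Delta_q\|^2=\|F+f\|^2\ge\|F\|^2+(1-2\eta^2)\|f\|^2 .$$
This is the stated inequality, and it shows that $q_*$ is the unique minimizer. The same argument applies to any stationary element of $\mathcal P_n$, which must therefore equal $q_*$. ∎

### Proof of Proposition 3

*Confinement.* Let $\phi\in V_q$ vanish doubly at $x_1,\dots,x_{n-1}$, with $\phi(x_n)=0$ and $\phi'(x_n)=1$. These are all of its $2n-1$ possible zeros, so $\phi\le0$ on $(-\infty,x_n]$. Pairing (2) with $\phi$ gives $w_n\dot x_n=\int\phi\,dp$. This is nonpositive when $x_n\ge b$. The argument for $x_1$ is symmetric.

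*Global existence.* Suppose that the maximal time $T$ is finite. The MMD is nonincreasing along (2), so $\mu(q_t)$ is Lipschitz in $t$. It therefore converges as $t\to T$ to $\mu(\bar q)$, for a positive measure $\bar q$ with at most $n$ atoms. The support $S$ of $\bar q$ has $m<n$ points, since otherwise the solution could be continued.

*Case 1: $p$ is not carried by $S$.* Let $F=\Pi_S^\perp\mu(p)$. By Lemma 1, $F\ge0$ and $F$ has exactly $2m$ real zeros.

Take any sequence $t_j\to T$ along which the positions converge, to $\bar x_1,\dots,\bar x_n$. Consider the successive divided differences of $y\mapsto k_y$ at the nodes $x_1,x_1,\dots,x_n,x_n$. They form a basis of $V_q$, and they remain continuous and linearly independent when nodes merge. So $\Pi_{q_{t_j}}$ converges in norm to a projection $\bar\Pi$, whose kernel consists of the functions divisible by $\prod(y-\bar x_i)^2$.

In particular $\bar\Pi F\ne0$, and the range of $\bar\Pi$ contains $V_S$. Since $\Delta_{\bar q}-F\in V_S$, along $t_j$ we have
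$$\frac d{dt}\int F\,dq_t=\langle F,\Pi_{q_t}\Delta_{q_t}\rangle\longrightarrow\langle F,\bar\Pi\Delta_{\bar q}\rangle=\|\bar\Pi F\|^2>0 .$$
Every sequence tending to $T$ has such a subsequence. So $\int F\,dq_t$ is strictly increasing near $T$. But it is nonnegative and tends to $\int F\,d\bar q=0$, a contradiction.

*Case 2: $p$ is carried by $S$.* Let $\nu_t=p+e^{T-t}(\bar q-p)$. Near $T$, this is a positive measure on $S$ with $|p-\nu_t|\le C\nu_t$. Put $g_t=\mu(q_t)-\mu(\nu_t)$ and $\Pi=\Pi_{q_t}$. Then
$$\dot g_t=-\Pi g_t-\Pi^\perp\mu(p-\nu_t).$$
By Lemma 1, $\langle\Pi^\perp k_s,\Pi^\perp k_{s'}\rangle=(\Pi^\perp k_s)(s')\ge0$ for all $s,s'$. Consequently
$$\|\Pi^\perp\mu(p-\nu_t)\|\le C\|\Pi^\perp\mu(\nu_t)\|=C\|\Pi^\perp g_t\|.$$
So $\|\dot g_t\|\le(1+C)\|g_t\|$, and $g_t\to0$ as $t\to T$. Grönwall's inequality, run backwards, gives $q_t=\nu_t$ near $T$. This is impossible, because $q_t$ has $n>m$ atoms. ∎

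### Proof of Theorem 2

By Proposition 3, $q_t\in\mathcal P_n(I)$ for all $t$. Put $f=\mu(q_*)-\mu(q_t)$, $F=\Delta_{q_*}$ and $\Pi=\Pi_{q_t}$. Then $\dot f=-\Pi(f+F)$, so
$$\tfrac12\tfrac d{dt}\|f\|^2=-\|f\|^2+\|\Pi^\perp f\|^2-\langle f,\Pi F\rangle.\tag{8}$$
By Proposition 1 and (3), the sum of the last two terms is at most $4\eta^2\|f\|^2=(36L^2/n)\|f\|^2$ in absolute value. Integrating gives both bounds. ∎

### Proof of Theorem 3

Write $\Delta_t=\Delta_{q_t}$, $A_t=A(q_t)$, and
$$\mathcal D(t)=\langle u_t,A_tu_t\rangle=\int(u_t'^2+\alpha u_t^2)\,dq_t.$$

*Step 1: the limit set.* We have
$$\tfrac12\tfrac d{dt}\|\Delta_t\|^2=-\|A_tu_t\|^2-\lambda\mathcal D(t).$$
So the weights are bounded and $\|u_t\|\le\|\Delta_0\|/\lambda$. The quantities $x_i$, $\log w_i$ and $\log(x_{i+1}-x_i)$ then have bounded speeds, and the solution is global.

The maps $A_t,\Delta_t,u_t$ are bounded and Lipschitz in $t$. Thus $\mathcal D$ is Lipschitz and integrable, and so tends to zero. It follows that
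$$\Delta_t-\lambda u_t=A_tu_t=-\dot\Delta_t\to0\ \text{ in }\mathcal H,\qquad\int(\Delta_t'^2+\Delta_t^2)\,dq_t\to0.\tag{9}$$

Let $\Omega$ be the set of vague limit points of $q_t$. It is compact and connected. Its elements have at most $n$ atoms, and they are stationary by (9).

If $q_{t_j}\to\bar q$ vaguely, then $\Delta_{t_j}\rightharpoonup\Delta_{\bar q}$, and
$$\|\Delta_{t_j}\|^2=\int\Delta_{t_j}\,d(p-q_{t_j})\to\int\Delta_{\bar q}\,dp=\|\Delta_{\bar q}\|^2.$$
So $\Delta_{t_j}$ and $\lambda u_{t_j}$ converge to $\Delta_{\bar q}$ in $\mathcal H$, hence uniformly together with each derivative.

If $p\in\Omega$, then $\#p\le n$ and the MMD, being monotone, tends to zero. Assume from now on that $p\notin\Omega$.

By Lemma 2, the atoms of $\bar q\in\Omega$ are the zeros of $\Delta_{\bar q}\ge0$. They lie in $(a,b)$ and are nondegenerate minima. A nearby element of $\Omega$ therefore has at most one atom near each of them, and none elsewhere. By vague closeness, it has at least one near each. So the atoms vary continuously on $\Omega$, and their number is a constant $m<\#p$. We show that $m=n$.

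*Step 2: only $m$ particles stay bounded.* By compactness there is $r>0$ such that, for every $\bar q\in\Omega$:

- the atoms lie in $[a+3r,b-3r]$ and are at least $5r$ apart;
- $\Delta_{\bar q}''\ge r$ within distance $r$ of each atom.

The target charges $[a,a+r]$ and $[b-r,b]$, so its Gaussian tails dominate those of $\bar q$. Hence, for all large $B$, we have $\Delta_{\bar q}'(B)<0<\Delta_{\bar q}'(-B)$ on $\Omega$.

Fix such a $B$. Choose $h>0$ such that $\Delta_{\bar q}\ge2h$ at the points of $[-B,B]$ at distance at least $r$ from the atoms, for all $\bar q\in\Omega$. By strict convexity near the atoms, $\Delta_{\bar q}'\neq0$ wherever $\Delta_{\bar q}=h$ in $[-B,B]$. By (9) and compactness, the following hold for all large $t$:

- no particle leaves $[-B,B]$;
- if $|x_i|\le B$ and $\Delta_t(x_i)=h$, then $\frac d{dt}[\Delta_t(x_i)]=\Delta_t'(x_i)u_t'(x_i)+\dot\Delta_t(x_i)>0$;
- $u_t\ge h/(2\lambda)$ wherever $\Delta_t\ge h$.

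A particle in $[-B,B]$ with $\Delta_t(x_i)\ge h$ would keep this property forever, and its weight would be unbounded. So for large $t$, every particle in $[-B,B]$ is at distance less than $r$ from an atom of a nearest element of $\Omega$.

Two such particles are either more than $3r$ apart or less than $2r$ apart. In the second case $u_t''\ge r/(2\lambda)$ between them. Their gap would then grow exponentially without ever entering $[2r,3r]$, which is impossible. So each atom has at most one particle near it, and by vague closeness at least one.

This holds for every large $B$. Hence $m$ particles eventually stay in $[a+2r,b-2r]$, and the others tend to $\pm\infty$.

*Step 3: no particle escapes.* Suppose that some particles tend to $+\infty$, and let $x=x(t)$ be the leftmost of them. Put $s=y-x$. Differentiating $\lambda u_t=\Delta_t-A_tu_t$ at $x$ gives
$$\lambda\dot x=\int se^{-s^2/2}dp(y)-\int\big[(1+\alpha u_t(y))s+u_t'(y)(1-s^2)\big]e^{-s^2/2}dq_t(y).$$

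For large $t$, the first integral is at most $-p([b-r,b])\,e^{-(x-b+r)^2/2}$. The particles to the left of $x$ lie in $(-\infty,b-2r]$, and contribute $O(x^2e^{-(x-b+2r)^2/2})$. The sum of these two parts is eventually negative.

By the uniform convergence in Step 1, eventually $\alpha|u_t|\le\frac14$ and $|u_t''|\le\frac14$ on $[x,\infty)$. Suppose that $\dot x=u_t'(x)>0$. Then $u_t'(y)\ge-s/4$ for $y\ge x$, so the bracket is at least
$$\tfrac12s-u_t'(y)s^2\ge-\tfrac12u_t'(y)^2s^3 .$$
Since $s^3e^{-s^2/2}\le2$, we obtain $\lambda\dot x\le\mathcal D(t)$. This inequality is trivial when $\dot x\le0$. As $\mathcal D$ is integrable, $x$ is bounded above, a contradiction. Escape to $-\infty$ is excluded by symmetry.

Thus $p\notin\Omega$ forces $n=m<\#p$. This proves (a) and the first two claims of (b).

For $\bar q\in\Omega$, apply Lemma 3(a) to the $2n$ zeros of $\Delta_{\bar q}$:
$$\|\Delta_{\bar q}\|^2=\int\Delta_{\bar q}\,dp\le\|\Delta_{\bar q}\|\;p(\mathbb R)\,(b-a)^{2n}/\sqrt{(2n)!}\,.$$
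This is the bound in (b). Part (c) follows from (a), (b) and Theorem 1. ∎

### Proof of Corollary 1

By Proposition 3 and Theorem 2, the ridgeless trajectory together with its limit $q_*\in\mathcal P_n$ has a compact neighbourhood $K\subset\mathcal P_n(I)$.

On $K$, the nonzero eigenvalues of $A(q)$ are bounded below. With $f=\mu(q_*)-\mu(q)$, this and (3) give
$$\|A(A+\lambda)^{-1}\Delta_q-\Pi_q\Delta_q\|\le C\lambda\|\Pi_q\Delta_q\|\le2C\lambda\|f\|.$$
So on $K$, the identity (8) holds up to an error of at most $2C\lambda\|f\|^2$. For small $\lambda$ this gives the rate $\kappa$ as long as $q_t\in K$.

A small MMD ball around $q_*$ in $\mathcal P_n$ lies in the interior of $K$. By continuous dependence on $\lambda$, the trajectory stays in $K$ until it enters this ball. It cannot leave the ball afterwards, since $\|f\|$ decreases there. ∎

### Proof of Proposition 4

Write $p=\sum w_i\delta_{x_i}$. In the local coordinate $g=\Pi_p(\mu(q)-\mu(p))\in V_p$, the linearized flow is $\dot g=-A(p)g$.

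Consider the functions $g\in\mathcal H$ that vanish doubly at $x_1,\dots,x_{n-1}$ and vanish at $x_n$. They form a subspace of codimension $2n-1$. On it, Lemma 3(a) with $z\to x_n$ gives
$$\langle g,A(p)g\rangle=w_n\,g'(x_n)^2\le w_nL^{4n-4}\|g\|^2/(2n-1)!\,.$$
By the min-max principle, this bounds the $2n$-th largest eigenvalue of $A(p)$, which is its smallest eigenvalue on $V_p$. ∎

### Proof of Theorem 4

We use Krein's theorem [13, Chapter II]. Let $V$ be a $2n$-dimensional space of continuous functions on $I$ whose nonzero elements have at most $2n-1$ zeros. Suppose that $\int g\,dp>0$ for every nonzero $g\ge0$ in $V$. Then exactly one positive measure with $n$ atoms in the interior of $I$ agrees with $p$ on $V$.

The hypothesis holds for $V=V_{q^\ell}$. Indeed $\#p>n$, and a smooth function that is nonnegative on $I$ and vanishes at $n+1$ of its points has at least $2n$ zeros. So the iteration is well defined.

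Put $\Pi=\Pi_{q^\ell}$, $F=\Delta_{q_*}$, $f=\mu(q_*)-\mu(q^\ell)$ and $g=\mu(q^{\ell+1})-\mu(q^\ell)$. By (4), $\Pi g=\Pi(f+F)$. By (3),
$$\|\Pi(f-g)\|\le3\eta^2\|f\|\le0.9\,\eta\|f\|.$$
Proposition 1, applied to both $f$ and $g$, gives
$$\|\Pi^\perp(f-g)\|\le\eta\|f\|+\frac{\eta\,(1+3\eta^2)}{\sqrt{1-\eta^2}}\|f\|\le2.4\,\eta\|f\| .$$
By orthogonality, $\|f-g\|\le\frac83\eta\|f\|=(8L/\sqrt n)\|f\|$. ∎

### Proof of Corollary 2

Let $f=\mu(q_*)-\mu(q_*')$, and let $F,F'$ be the two optimal residuals. Then $\mu(p)-\mu(p')=f+F-F'$. Applying (3) to each target gives
$$\langle\mu(p)-\mu(p'),f\rangle\ge(1-2\eta^2)\|f\|^2\ge\tfrac45\|f\|^2,$$
and the first claim follows by Cauchy-Schwarz. The second follows from $\mathbb E\,\mathrm{MMD}^2(p,p')\le1/N$. ∎

### Proof of Proposition 5

(a) We first prove a projection bound. If $y_1,\dots,y_m$ are at distance at least $d>\sqrt m$ from $c$, then the projection of $k_c$ on $\mathrm{span}\{k_{y_j}\}$ has squared norm at most $m/d^2$.

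To see this, take $c=0$ and
$$g(y)=e^{-y^2/2}\prod_j(1-y/y_j)e^{y/y_j}.$$
Since $|(1-z)e^z|^2\le e^{|z|^2}$, formula (5) gives $\|g\|^2\le(1-m/d^2)^{-1}$. Also $g(0)=1$, and $g$ is orthogonal to the span. So the squared distance from $k_0$ to the span is at least $1-m/d^2$.

Now let $R=2+6\sqrt n$, so that $2R\le16\sqrt n\le L$. Let $p_0$ have $n-1$ distinct unit atoms in $[-1,1]$, and put
$$p=Mp_0+\tfrac34\delta_{-R}+\delta_R,\qquad q_0=p-\delta_R .$$
Then $\mathrm{MMD}(p,q_0)=1$, whereas $p-\frac34\delta_{-R}\in\mathcal P_n$ has squared error $9/16$. Three facts hold for $q\in\mathcal P_n$. The first two use the projection bound with $m\le2n$ and $d=6\sqrt n$.

- If no particle lies in $(2,\infty)$, then $\mathrm{MMD}^2(p,q)\ge17/18$.
- If all particles lie in $[-2,2]$, then $\mathrm{MMD}^2(p,q)\ge\frac{25}{16}-\frac1{18}(\frac74)^2>1$.
- For $M$ large, $\mathrm{MMD}(p,q)\le1$ forces at least $n-1$ particles into $(-2,2)$. Indeed $\mathrm{MMD}(q/M,p_0)\le3/M$, so $q/M\to p_0$ vaguely as $M\to\infty$.

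Along a descent, exactly one particle therefore lies outside $[-2,2]$. By continuity it stays on the left, and the first fact applies.

(b) Let $U=\{x_1+x_2<0,\ x_2<5\}$. The source lies in $U$ and has $\mathrm{MMD}^2<0.38$. On the closure of $U$, when $w_1+w_2=1$,
$$\mathrm{MMD}^2\ge\tfrac14+J-10^{-5},$$
where
$$J=\|\tfrac12k_0-\mu(q)\|^2\ge\tfrac34+\tfrac12k(x_1,x_2)-\sum_iw_ik(x_i,0).$$

On the boundary of $U$ there are two cases. If $x_1=-x_2$, put $\theta=k(x_2,0)$. Then
$$J\ge\tfrac34+\tfrac12\theta^4-\theta\ge\tfrac34(1-2^{-1/3})>0.15.$$
If $x_2=5$ and $x_1\le-5$, then $J>0.7$.

So $\mathrm{MMD}^2>0.39$ on the boundary, and the descent stays in $U$. There $\mathrm{MMD}^2\ge0.24$, because $J\ge0$. ∎
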